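# A necessary and sufficient condition for the reduction of sweeping process to unconstrained differential inclusion in finite dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a differential inclusion in $\mathbb R^n$ constrained to an arbitrary closed set. Its right-hand side is convex compact valued, measurable in time, upper semicontinuous in the state and integrably bounded. We prove that it reduces to an unconstrained inclusion of the same type, auxiliary variables being allowed, if and only if all its solution sets are $R_\delta$. For bounded and jointly upper semicontinuous right-hand sides, both properties are equivalent to Nagumo's inequality for a cone of *topological normals*. We then characterize the moving sets whose sweeping process, with reaction in a multiple of the Clarke subdifferential of the distance function, is reducible under all integrable forces. An application to periodic solutions is given.

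*Keywords:* Sweeping process; $\alpha$-far property; normal cone; viability; $R_\delta$-set; microsupport.

*Mathematics Subject Classification:* 34A60, 49J52, 54C60.

## 1 Introduction

Moreau's sweeping process [18] describes a point dragged by a moving closed set $C(t)$. With a perturbation $F$ and the Clarke normal cone, it reads
$$-\dot u(t)\in N^C(C(t),u(t))+F(t,u(t)),\qquad u(t)\in C(t).\tag{1.1}$$
Moreau dealt with convex sets. Existence for arbitrary closed sets of $\mathbb R^n$ is due to Benabdellah [3], Colombo and Goncharov [7], and Thibault [23].

The state constraint keeps (1.1) outside the ordinary theory of differential inclusions. Thibault [23] removed it for uniformly prox-regular sets. Haddad, Jourani and Thibault [12] removed it for *$\alpha$-far* sets, those $S$ for which $\|p\|\ge\alpha>0$ whenever $p\in\partial d(x,S)$ and $0<d(x,S)<\rho$. Suppose that such sets move with speed at most one, that $F(t,x)\subset\beta(t)\mathbb B$, and that $m\ge(1+\beta)/\alpha^2$. They showed that every solution of
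$$-\dot u(t)\in m(t)\,\partial d(u(t),C(t))+F(t,u(t))\tag{1.2}$$
which starts in the moving set stays in it. See [15] for later work on this class.

That is a sufficient condition for one particular unconstrained inclusion to work. Our aim is to decide, in $\mathbb R^n$, when *some* unconstrained inclusion works. We treat the general problem
$$\dot u(t)\in\Gamma(t,u(t)),\qquad (t,u(t))\in K,\tag{1.3}$$
with $K$ closed and $\Gamma$ as in the abstract. Theorem 1 says that (1.3) is reducible if and only if its solution sets are $R_\delta$. Unconstrained inclusions have this property by Aronszajn's theorem, so this is a converse of that theorem. If $\Gamma$ is bounded and jointly upper semicontinuous, a third equivalent condition is
$$\tau+\min_{v\in\Gamma(t,x)}\langle\xi,v\rangle\le0\quad\text{for all }(\tau,\xi)\in N^{\rm top}(K,(t,x)),\tag{N}$$
at every point of $K$ before the final time. The cone $N^{\rm top}$ is defined in section 2. With Fréchet normals in its place, (N) is the classical criterion for the solution sets to be nonempty [1].

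Theorem 2 concerns (1.2) under the constraint $u(t)\in C(t)$. The solutions of this problem solve (1.1). They are all the solutions of (1.1) when the sets are Fréchet regular and $m$ is large enough [12, 23]. We find the exact condition on $C$ that replaces the $\alpha$-far property. It holds for Lipschitz motions of uniform $L$-retracts, and even for the Sierpiński carpet. It fails for two tangent circles.

Unlike (1.2), our unconstrained inclusion depends on the perturbation and is not given by a subdifferential. It has $n+1$ auxiliary variables, which vanish along the solutions issued from the constraint. Example 3 shows that auxiliary variables cannot be avoided.

The earlier results on the $R_\delta$ property under constraints are, to our knowledge, sufficient conditions for special classes. They cover convex sets [13], proximate retracts [19], and epi-Lipschitz, regular and strictly regular sets [2, 17]. The inverse problem for sections of a single funnel was studied by Pugh [20].

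Our cone is a homotopical version of the test defining the microsupport of Kashiwara and Schapira [16]. Related notions of subdifferential are due to Campa and Degiovanni [5] and Vichery [25]. Lemma 3 is modelled on the non-characteristic deformation lemma ([16, Proposition 2.7.2], [21]), although no sheaf theory is used here.

Section 2 introduces the cone. Section 3 proves the general theorem, section 4 treats the sweeping process, and section 5 gives periodic solutions.

## 2 Notation and preliminaries

Throughout, $I=[0,T]$, $\mathbb B$ is the closed unit ball, $B(x,r)$ is an open ball, and $\simeq$ means homotopic. The Fréchet normal cone is $N^F$, the Clarke subdifferential is $\partial$, and $d_S^0(x;h)=\max\{\langle p,h\rangle:p\in\partial d(x,S)\}$. Note that $0\in\partial d(x,S)\subset N^C(S,x)$ for $x\in S$.

A multimapping $\Gamma:I\times\mathbb R^n\rightrightarrows\mathbb R^n$ is *admissible* if it has nonempty convex compact values, is measurable in $t$ and upper semicontinuous (u.s.c.) in $x$, and is bounded by an integrable function of $t$. An *$R_\delta$-set* is a space homeomorphic to the intersection of a decreasing sequence of compact contractible metric spaces. In particular it is nonempty.

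Besides the extension theorems of Tietze–Dugundji and Borsuk, we use four standard facts.

**(S1)** Let $(u_j)$ be a bounded sequence of absolutely continuous maps whose derivatives are dominated by an integrable function. A subsequence converges uniformly to an absolutely continuous $u$. If $A(t)$ are closed convex sets and $d(\dot u_j(t),A(t))\to0$ a.e. along it, then $\dot u(t)\in A(t)$ a.e.

**(S2)** An admissible $\Gamma$ has approximate selections $g_j(t,x)=\sum_i\theta_i(x)\gamma_i(t)\in\operatorname{co}\Gamma(t,B(x,1/j))$. Here $(\theta_i)$ is a smooth locally finite partition of unity subordinate to balls $B(x_i,1/j)$, and $\gamma_i$ is a measurable selection of $\Gamma(\cdot,x_i)$.

**(S3)** The solution set of an unconstrained Cauchy problem with admissible right-hand side is $R_\delta$ [9].

**(S4)** If $A$ is an $R_\delta$-set in a Banach space, each neighborhood $U$ of $A$ contains a neighborhood of $A$ that is contractible in $U$ [14].

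**Definition 1.** *A set $O\subset\mathbb R^N$ is **trivial at** $z$ if $z\in\overline O$ and the following holds. For every neighborhood $U$ of $z$ and every continuous map $f$ from $O\cap U$ into an open subset $P$ of a Banach space, there is a neighborhood $V\subset U$ of $z$ such that $f|_{O\cap V}$ is homotopic in $P$ to a constant.*

*For $S$ closed and $x\in S$, the **topological normal cone** $N^{\rm top}(S,x)$ consists of the gradients $\nabla\varphi(x)$ of the $C^1$ functions $\varphi$ for which $S\cap\{\varphi>\varphi(x)\}$ is not trivial at $x$.*

The cone depends only on the part of $S$ near $x$. It contains $N^F(S,x)$, because a Fréchet normal is the gradient of a $C^1$ function whose maximum over $S$ is attained at $x$ [22, Theorem 6.11].

**Definition 2.** *A closed set $S$ is **topologically $\alpha$-far** if*
$$d_S^0(x;\xi)\ge\alpha\|\xi\|\quad\text{for all }x\in S,\ \xi\in N^{\rm top}(S,x).$$

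Following [4], we call $S$ an *$L$-retract of radius $\rho$* if there is a continuous map $r:\{d(\cdot,S)<\rho\}\to S$ with $\|r(y)-y\|\le L\,d(y,S)$. Up to the constants, this class is invariant under bi-Lipschitz homeomorphisms of $\mathbb R^n$. The first assertion of (b) below is essentially in [8].

**Proposition 1.** *(a) If such a map $r$ exists near $x\in S$, then $N^{\rm top}(S,x)\cap\mathbb B\subset L\,\partial d(x,S)$. Hence an $L$-retract is topologically $1/L$-far, and its topological normals are Clarke normals.*

*(b) A set that is $\alpha$-far on a tube of radius $\rho$ is an $L$-retract of radius $\rho$ for every $L>1/\alpha$. Hence it is topologically $\alpha$-far.*

**Proof.** (a) Let $\xi=\nabla\varphi(x)$ be a unit vector outside $L\,\partial d(x,S)$. There are $h$ and $c>d_S^0(x;h)$ with $\langle\xi,h\rangle>Lc$. For $y\in S$ near $x$ and small $s>0$ we have $d(y+sh,S)\le cs$. So $\eta_s(y):=r(y+sh)$ is within $Lcs$ of $y+sh$, and $\varphi(\eta_s(y))>\varphi(y)$.

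Thus $x$ is in the closure of $O=S\cap\{\varphi>\varphi(x)\}$. Any $f$ as in Definition 1 is homotopic near $x$ to $f\circ\eta_s$, for a small $s>0$. This map extends continuously to $x$, so it sends the points near $x$ into a ball of $P$. Hence $O$ is trivial at $x$.

(b) At a point $y$ of the tube, the normalized element $v$ of least norm of $\partial d(y,S)$ satisfies $\langle p,v\rangle\ge\alpha$ on $\partial d(y,S)$. Upper semicontinuity and a partition of unity give a locally Lipschitz field $V$ on the tube with $\|V\|\le1$ and $\langle p,V(y)\rangle\ge1/L$ for $p\in\partial d(y,S)$. The trajectory of $-V$ from $y$ ends at a point $r(y)\in S$ after a length at most $L\,d(y,S)$. This bound and continuous dependence make $r$ continuous. $\square$

**Example 1.** *The Sierpiński carpet is topologically $1/\sqrt2$-far, though it is not a neighborhood retract.* Near each of its points there are holes in which $\nabla d$ takes the values $\pm e_1,\pm e_2$. So $d_S^0(x;\xi)\ge\|\xi\|/\sqrt2$ for every $\xi$.

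**Example 2.** *The union $S$ of the unit circles centered at $(0,\pm1)$ is not topologically $\alpha$-far for any $\alpha>0$.* The set $S\cap\{x_1>0\}$ has two branches at the origin, so $e_1\in N^{\rm top}(S,0)$. But $\partial d(0,S)=[-e_2,e_2]$.

Two lemmas let us pass from triviality at points to triviality along compact sets. The first is a variant of Uspenskij's selection theorem [24]. We write $\mathbb S^{k-1}$ for the boundary of the $k$-ball $\mathbb B^k$, with $\mathbb S^{-1}=\emptyset$.

**Lemma 1.** *Let $Y$ be a topological space, $\Omega\subset\mathbb R^N\times Y$ open, and $Z\subset\mathbb R^N$ compact. Suppose that, for all $z\in Z$ and $k\ge0$, every continuous map from $\mathbb S^{k-1}$ into the fibre $\Omega_z$ extends to $\mathbb B^k$. Then $y\mapsto\Omega_y$ has a continuous selection near $Z$.*

**Proof.** A *$Q$-family near $Z$* is a continuous map $s:W\times Q\to Y$ with $s(y,q)\in\Omega_y$, where $W$ is a neighborhood of $Z$. We show that every $\mathbb S^{k-1}$-family extends, after shrinking $W$, to a $\mathbb B^k$-family. The case $k=0$ is the lemma. We use induction on the number of coordinates that are not constant on $Z$.

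Let $Z=\{z\}$. Join $s(y,\cdot)$ to $s(z,\cdot)$ through the maps $s(z+\lambda(y-z),\cdot)$, and fill $s(z,\cdot)$ in $\Omega_z$. For $y$ near $z$ all values lie in $\Omega_y$, by compactness and the openness of $\Omega$.

Now suppose that $y_1$ is not constant on $Z$. By induction an extension exists near each slice $Z\cap\{y_1=c\}$. By compactness there are $c_0<\dots<c_q$, with $Z\subset\{c_0<y_1<c_q\}$, and extensions $s_i$ near $Z\cap\{c_{i-1}\le y_1\le c_i\}$. Near $Z\cap\{y_1=c_i\}$ the maps $s_i,s_{i+1}$ together form an $\mathbb S^k$-family. By induction they are homotopic there through extensions of $s$. Run this homotopy while $y_1$ crosses a sufficiently short interval around $c_i$, and use the maps $s_i$ elsewhere. $\square$

**Lemma 2.** *Let $O\subset\mathbb R^N$ be locally compact and trivial at each point of a compact set $Z$. Let $P\subset\mathbb R^n$ be open and $f:O\to P$ continuous. Then there are an open set $W\supset Z$ and a continuous map $g:W\to P$ such that $f$ is homotopic to a map equal to $g$ on $O\cap W$.*

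**Proof.** Let $Y$ be the space of quadruples $(H,p,a,r)$, where $p\in P$, $a\in\mathbb R^N$, $r>0$, and $H:O\times[0,1]\to P$ is continuous with
$$H(\cdot,0)=f,\qquad H(\cdot,1)=p\ \text{ on }O\cap B(a,r).$$
The maps $H$ carry the compact-open topology. Let $\Omega\subset\mathbb R^N\times Y$ be the open set given by $\|z-a\|<r$. We check the hypothesis of Lemma 1 at $z\in Z$.

By triviality, $f$ is homotopic to a constant near $z$. Multiplying the homotopy parameter by a cutoff function equal to $1$ near $z$ gives an element of $\Omega_z$.

Let $\theta\mapsto(H_\theta,p_\theta,a_\theta,r_\theta)$ map $\mathbb S^{k-1}$ into $\Omega_z$, with $k\ge1$. It suffices to extend a homotopic map. By linear interpolation we may assume that $(a_\theta,r_\theta)=(z,r_0)$, where $B(z,r_0)$ lies in all the original balls. Define a continuous map $D:O\to C(\mathbb B^k,P)$ by
$$D(y)(s\theta)=H_\theta(y,s).$$
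For $y\in O\cap B(z,r_0)$, the map $D(y)$ has boundary values $\theta\mapsto p_\theta$. The maps into $P$ with these boundary values form an open subset of a closed affine subspace of $C(\mathbb B^k,\mathbb R^n)$. Triviality and a cutoff therefore give a homotopy $D_\lambda$ on $O$ which starts at $D$, does not change boundary values, and makes $D_1(y)$ equal to a fixed map $\bar p$ for $y\in O\cap B(z,r_1)$, with $r_1<r_0$.

For $e\in\mathbb B^k$, let $H^e(y,\cdot)$ be the path $s\mapsto D(y)(se)$ followed by the path $\lambda\mapsto D_\lambda(y)(e)$. Then $e\mapsto(H^e,\bar p(e),z,r_1)$ maps $\mathbb B^k$ continuously into $\Omega_z$. On the boundary the second path is constant, so the boundary map is homotopic to the given one.

Lemma 1 now gives a selection $y\mapsto(H_y,p_y,a_y,r_y)$ near $Z$. Put $g(y)=p_y$. Then $H_y(y,\cdot)$ joins $f(y)$ to $g(y)$, continuously in $y\in O$ near $Z$. A cutoff equal to $1$ near $Z$ completes the proof. $\square$

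## 3 Reduction theorem

Let $K\subset I\times\mathbb R^n$ be nonempty and closed, with slices $K_t$, and let $\Gamma$ be admissible. For $z=(s,a)\in K$, let $\operatorname{Sol}(z)\subset C(I,\mathbb R^n)$ be the set of solutions of (1.3) on $[s,T]$ with $u(s)=a$, extended by $a$ on $[0,s]$. By (S1), the graph of $\operatorname{Sol}$ over a compact set is compact.

**Definition 3.** *The pair $(K,\Gamma)$ is **reducible** if there are $k\ge0$ and an admissible $G$ on $I\times\mathbb R^{n+k}$ such that, for each $(s,a)\in K$, the $\mathbb R^n$-component of every solution of the unconstrained problem*
$$\dot y(t)\in G(t,y(t))\ \text{ a.e. on }[s,T],\qquad y(s)=(a,0),\tag{3.1}$$
*solves (1.3).*

*It is **exactly reducible** if this holds with $k=n+1$, with $G=\Gamma\times\{0\}$ on $K\times\{0\}$, and the solutions of (3.1) are precisely the maps $(u,0)$, $u\in\operatorname{Sol}(s,a)$.*

*It is **approximable** if, for every compact $K_*\subset K$ and $\varepsilon>0$, there is a continuous map $\sigma:K_*\to C(I,\mathbb R^n)$ whose graph lies in the $\varepsilon$-neighborhood of the graph of $\operatorname{Sol}$.*

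To prove approximability it suffices to find continuous maps $\sigma_j$ on $K_*$ such that $\sigma_j(z_j)$ has a cluster point in $\operatorname{Sol}(z)$ whenever $z_j\to z$ along a subsequence of indices.

**Theorem 1.** *For $K$ closed and $\Gamma$ admissible, the following are equivalent.*

*(a) $(K,\Gamma)$ is reducible.*

*(b) $(K,\Gamma)$ is exactly reducible.*

*(c) $\operatorname{Sol}(z)$ is an $R_\delta$-set for every $z\in K$.*

*(d) $(K,\Gamma)$ is approximable.*

*If $\Gamma$ is also bounded and jointly u.s.c., they are equivalent to:*

*(e) Inequality (N) holds at every $(t,x)\in K$ with $t<T$.*

The implication (e)$\Rightarrow$(d) needs three lemmas. In the first two, $\Gamma$ is jointly u.s.c. and $\Gamma\subset M\mathbb B$. A Lipschitz function $\psi$ on $\mathbb R^{1+n}$ is *increasing at $z$* if $\langle p,(1,v)\rangle>0$ for all $p\in\partial\psi(z)$ and $v\in\Gamma(z)$. Finite maxima and minima preserve this property. Inequality (N) at $z$ says that $K\cap\{\varphi>\varphi(z)\}$ is trivial at $z$ for every $C^1$ function $\varphi$ increasing at $z$.

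**Lemma 3.** *Let $b\le T$ and $X=K\cap\{t\le b\}$. Let $\psi,\chi$ be Lipschitz functions on $\mathbb R^{1+n}$, with $X\cap\{\psi\ge-1\}$ compact and $\chi\ge0$ on $\{t=b\}$. Put $A=X\cap\{\psi\ge0\}$. Assume that $\psi,\chi$ are increasing at all points of $A$, and that (N) holds at the points of $K\cap\{t<T\}$ near $A$. Then every continuous map $f$ from $A\cap\{\chi\ge0\}$ into a compact polyhedron $Q\subset\mathbb R^n$ extends to a continuous map $A\to Q$.*

The case $Q=\emptyset$ is allowed, and the conclusion is then $A=\emptyset$.

**Proof.** **Step 1: smoothing.** Let $P$ be an open set that retracts onto $Q$. Extend $f$ to a map $U\to P$, with $U$ open. For small $\eta>0$, let $\varphi_0,\varphi_1$ be the convolutions of $\eta+\min(\psi,\chi)$ and $\eta+\psi$ with the same nonnegative mollifier. Take its radius at most $\eta$, and so small that $\psi,\chi$ vary by less than $\eta/8$ over that distance. For $s\in[0,1]$ put
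$$\varphi_s=(1-s)\varphi_0+s\varphi_1,\qquad O_s=X\cap\{\varphi_s>0\}.$$
These sets increase with $s$. For small $\eta$,
$$A\cap\{\chi\ge0\}\subset O_0\subset U,\qquad A\subset O_1.$$
The sets $X\cap\{\varphi_s\ge0\}$ lie in the compact set $X\cap\{\psi\ge-2\eta\}$, which shrinks to $A$ as $\eta\to0$. The gradient of $\varphi_s$ is an average of nearby gradients of $\psi$ and $\chi$. By upper semicontinuity, for small $\eta$ every $\varphi_s$ is increasing on this compact set, and (N) holds at its points with $t<T$.

Choose $b'<b$ so that $\chi>-\eta/8$ for $b'\le t\le b$. At a point of this slab, either $\psi\ge-\eta/2$ and $\varphi_0>0$, or $\psi<-\eta/2$ and $\varphi_0=\varphi_1$. Thus $O_s\cap\{t\ge b'\}$ does not depend on $s$.

**Step 2: crossing a level.** Say that $h:O_s\to P$ *continues to* $s'\ge s$ if it is homotopic to the restriction of a continuous map $O_{s'}\to P$. We claim that for $s<1$ every continuous $h$ continues to some $s'>s$.

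By (N), $O_s$ is trivial at each point of the compact set $Z=X\cap\{t\le b',\ \varphi_s=0\}$. By Lemma 2, $h$ is homotopic to a map that extends to $O_s\cup(X\cap W)$, where $W$ is an open neighborhood of $Z$. For $s'$ close to $s$, compactness gives
$$O_{s'}\setminus O_s\subset X\cap\{t\le b',\ \varphi_s\le0\le\varphi_{s'}\}\subset W.$$

**Step 3: limits.** Suppose that $s_k\uparrow s$, that $h_k:O_{s_k}\to P$, and that $H_k$ is a homotopy from $h_k$ to the restriction of $h_{k+1}$. On the relatively open set $\mathcal T=\bigcup_kO_{s_k}\times\,]k,\infty[$ define the continuous map
$$H(z,\lambda)=H_k(z,\lambda-k)\quad\text{for }k<\lambda\le k+1.$$
The fibres of $\mathcal T$ over $O_s=\bigcup_kO_{s_k}$ are half-lines. A partition of unity gives a continuous section $\lambda(\cdot)$. Put $h(z)=H(z,\lambda(z))$. Moving $\lambda(z)$ linearly to $k+1$ shows that $h|_{O_{s_k}}\simeq h_k$ for every $k$.

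**Step 4: conclusion.** Start from $s_1=0$ and $h_1=f|_{O_0}$. Choose successive continuations $h_{k+1}$, with $s_{k+1}$ within $1/k$ of the supremum of the levels to which $h_k$ continues. Step 3 gives a map $h$ at the limit level $s$. If $s<1$, then $h$, and hence every $h_k$, continues to one fixed $s'>s$. This contradicts the choice of the $s_k$.

So $s=1$. Thus $f$ is homotopic on $A\cap\{\chi\ge0\}$ to the restriction of a map $A\to P$. Borsuk's theorem extends $f$ itself, and we compose with the retraction onto $Q$. $\square$

The next lemma produces one continuous step of an Euler scheme.

**Lemma 4.** *Let $D=\{(t,x):\|x-x_*\|\le(M+1)(t-t_*)\}$, with $(t_*,x_*)\in\mathbb R^{1+n}$, and let $K'=K\cap D$. Assume (N) at the points of $K\cap\{t<T\}$ near $K'$. Let $0\le a<b\le T$, $h=b-a$ and $0<\delta\le h$. Then there is a continuous map $\Phi:K'\cap\{a\le t\le b\}\to\mathbb R^n$ with $\Phi(b,x)=x$, $d(\Phi(t,x),K'_b)\le\delta$ and*
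$$\Phi(t,x)\in x+(b-t)\,\overline{\operatorname{co}}\,\Gamma\big([a,b]\times B(x,(2M+6)h)\big)+3\delta\mathbb B.$$

**Proof.** Let $Q_1,\dots,Q_q$ be the closed cubes that meet $K'_b$ in a grid of cubes of diameter less than $\delta$. Choose $y_i\in Q_i\cap K'_b$ and put
$$V_i=\overline{\operatorname{co}}\,\Gamma\big([a,b]\times(y_i+(M+3)h\mathbb B)\big),$$
$$g_i(t,x)=\max_{\|p\|\le1}\Big(\langle p,y_i-x\rangle-(b-t)\max_{v\in V_i}\langle p,v\rangle\Big),$$
$$\psi_i=\min(g_i,3\delta)-\delta-\delta(b-t)/h.$$
For $t\le b$ we have $g_i(t,x)=d(y_i-x,(b-t)V_i)$. The function $g_i$ is nondecreasing in every direction $(1,v)$ with $v\in V_i$.

Each $\psi_i$ is increasing at every $z=(t,x)$ with $a\le t\le b$. This is clear if $g_i(z)>3\delta$. Otherwise $\|x-y_i\|\le(M+3)h$, so $\Gamma(z)\subset V_i$, and $\langle p,(1,v)\rangle\ge\delta/h$ for $p\in\partial\psi_i(z)$, $v\in\Gamma(z)$. The function
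$$\psi_0=\min\big(t-a,\ (M+1)(t-t_*)-\|x-x_*\|\big)$$
is increasing as well.

For $J\subset\{1,\dots,q\}$ put
$$A_J=K\cap\{t\le b\}\cap\Big\{\min_{i\in J\cup\{0\}}\psi_i\ge0\Big\},\qquad P_J=\bigcup_{i\notin J}Q_i.$$
We construct $\Phi$ on $A_\emptyset$ so that $\Phi(A_J)\subset P_J$ for all $J$. Start with $\Phi(b,x)=x$. This respects the requirement, since $x\in Q_i$ implies $\psi_i(b,x)<0$.

Treat the sets $J$ in order of decreasing cardinality. When $J$ is reached, the part of $A_J$ on which $\Phi$ is already defined is
$$(A_J\cap\{t=b\})\cup\bigcup_{i\notin J}A_{J\cup\{i\}}=A_J\cap\{\chi\ge0\},$$
where $\chi$ is the maximum of $t-b$ and the $\psi_i$ with $1\le i\le q$, $i\notin J$. There $\Phi$ has values in $P_J$. Lemma 3 extends it to a map $A_J\to P_J$.

Given $z\in A_\emptyset$, take $J=\{i\ge1:\psi_i(z)\ge0\}$. Then $\Phi(z)\in Q_i$ for some $i$ with $\psi_i(z)<0$. Hence $\|\Phi(z)-y_i\|<\delta$ and $g_i(z)<2\delta$. In particular $\|x-y_i\|\le(M+2)h$, and both estimates follow. $\square$

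**Lemma 5.** *Let $0=t_0<\dots<t_N=T$. For $z\in K\cap\{t_{k-1}\le t\le t_k\}$, let $\Delta_k(z)$ be subsets of one fixed ball. Assume that for every $k$, every $\delta>0$ and every compact subset of this slab there is a continuous map $\Phi$ on that subset with*
$$\Phi(t_k,x)=x,\qquad d(\Phi(t,x),K_{t_k})\le\delta,\qquad\Phi(t,x)\in x+\Delta_k(t,x)+\delta\mathbb B.$$
*Then, for $K_*\subset K$ compact and $\varepsilon>0$, there are continuous maps $x_0,\dots,x_N:K_*\to\mathbb R^n$ with the following properties at $(s,a)\in K_*$. If $t_k\le s$, then $x_k=a$. If $t_k>s$, then*
$$d(x_k,K_{t_k})\le\varepsilon,\qquad x_k\in x_{k-1}+\Delta_k(s_k,\bar x_k)+\varepsilon\mathbb B,$$
*where $s_k=\max(s,t_{k-1})$ and $\bar x_k$ is some point of $K_{s_k}$ within $\varepsilon$ of $x_{k-1}$.*

**Proof.** Let $X_k$ be the part of the $k$th slab where $\|x\|\le R$. The bound on the $\Delta_k$ lets us fix $R$ in advance so large that no point below leaves this ball.

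Start from $\delta_N=\varepsilon/2$ and work backwards. Given $\delta_k$, take the corresponding map $\Phi_k$ on $X_k$ and extend it continuously to $\mathbb R^{1+n}$. Choose $\delta_{k-1}\le\delta_k$ so that $\|\Phi_k(z')-\Phi_k(z)\|\le\delta_k$ whenever $z\in X_k$ and $\|z'-z\|\le2\delta_{k-1}$.

Put $x_k=a$ if $t_k\le s$, and $x_k=\Phi_k(s_k,x_{k-1})$ otherwise. The two formulas agree at $s=t_k$, so $x_k$ is continuous. By induction $d(x_k,K_{t_k})\le2\delta_k$ for $t_k>s$, and the stated inclusion holds. $\square$

**Proof of Theorem 1.** Clearly (b) implies (a), and it implies (c) by (S3).

**Step 1: (a)$\Rightarrow$(d).** Take the approximate selections $g_j$ of $G$ from (S2). Interpolate them linearly to a family $g^\lambda$, $\lambda\in\,]0,1]$, with $g^{1/j}=g_j$. Let $\sigma_\lambda(s,a)$ be the $\mathbb R^n$-component of the solution of $\dot y=g^\lambda(t,y)$, $y(s)=(a,0)$, extended by $a$ on $[0,s]$. It is continuous in $(\lambda,s,a)$. By (S1) and (a),
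$$\lambda_j\to0,\ z_j\to z\text{ in }K\ \Longrightarrow\ \sigma_{\lambda_j}(z_j)\text{ has a cluster point in }\operatorname{Sol}(z).\tag{3.2}$$

**Step 2: (c)$\Rightarrow$(d).** This is the usual graph approximation argument (compare [11]). Let $U_\varepsilon(z)$ be the open $\varepsilon$-neighborhood of $\operatorname{Sol}(K\cap B(z,\varepsilon))$. For each $\varepsilon$ there is $\delta$ such that $U_\delta(z)$ is contractible in $U_\varepsilon(z)$ for all $z\in K_*$. Otherwise, take counterexamples $z_j\to z$ with $\delta_j\to0$. Eventually $U_{\delta_j}(z_j)$ lies in any given neighborhood of $\operatorname{Sol}(z)$, while $U_\varepsilon(z_j)$ contains its $\varepsilon$-neighborhood. This contradicts (S4).

Choose $\varepsilon_{n+1}=\varepsilon/2$ and then $\varepsilon_{k-1}\le\varepsilon_k/2$ so that $U_{2\varepsilon_{k-1}}(z)$ is contractible in $U_{\varepsilon_k}(z)$ for $z\in K_*$. Take the cubes that meet $K_*$ in a grid of cubes of diameter less than $\varepsilon_0/2$. For each face $c$, choose $z_c\in K_*$ in a cube containing $c$.

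Send each vertex $c$ into $\operatorname{Sol}(z_c)$. Inductively, the boundary of a $k$-face $c$ is sent into $U_{2\varepsilon_{k-1}}(z_c)$, so the map extends over $c$ with values in $U_{\varepsilon_k}(z_c)$. The resulting map satisfies $\sigma(z)\in U_\varepsilon(z)$ on $K_*$.

**Step 3: (d)$\Rightarrow$(b).** Let $\beta$ be an integrable bound for $\Gamma$. The change of time $t\mapsto\int_0^t(1+\beta)$ preserves (b) and (d), so we may assume $\Gamma\subset\mathbb B$. We use the auxiliary variables to record the initial data of approximate solutions, so that all of them become trajectories of one differential equation.

*Claim.* Let $K_*\subset K$ be compact and $\varepsilon>0$. There are a compact set $\Sigma\subset I\times\mathbb R^{2n+1}$ and a bounded field $g(t,y)$, measurable in $t$ and uniformly Lipschitz in $y=(x,w)$, such that:

1. $\Sigma$ contains $K_*\times\{0\}$ and lies within $\varepsilon$ of $K\times\{0\}$;
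2. $\Sigma$ is a union of graphs of solutions of $\dot y=g(t,y)$, each running up to time $T$;
3. $g(t,x,w)\in\operatorname{co}\Gamma(t,B(x,\varepsilon))\times\varepsilon\mathbb B$ on a neighborhood of $\Sigma$.

Take $\sigma$ from (d) with a small accuracy $\varepsilon'$. By compactness there are finitely many Lipschitz functions $\lambda_i\ge0$ with compact supports and sum $1$ near $K_*$, and solutions $u_i\in\operatorname{Sol}(z_i)$, such that
$$\|z-z_i\|\le2\varepsilon',\quad\|\sigma(z)-u_i\|_\infty\le2\varepsilon'\qquad\text{for }z\in K_*\cap\operatorname{supp}\lambda_i.$$
Let $v_i$ be a measurable selection of $\Gamma(\cdot,u_i(\cdot))$ on $I$ that equals $\dot u_i$ a.e. after the initial time of $u_i$. Put $v(t,z)=\sum_i\lambda_i(z)v_i(t)$. For $z=(s,a)\in K_*$, $t\in[s,T]$ and a small $\eta>0$, define
$$X(t,z)=a+\int_s^tv(r,z)\,dr,\qquad E(t,z)=\big(t,\ X(t,z),\ \eta(t-s)(1,a)\big).$$
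Let $\Sigma$ be the image of $E$.

If $z\in\operatorname{supp}\lambda_i$, then $\|a+\int_s^tv_i-u_i(t)\|\le4\varepsilon'$. Any two such $u_i$ are within $4\varepsilon'$ of each other. Hence
$$\|X(t,z)-u_i(t)\|\le8\varepsilon'\qquad\text{for }z\in K_*\cap\operatorname{supp}\lambda_i.\tag{3.3}$$
Also $(t,u_i(t))$ is within $2\varepsilon'$ of $K$. This gives property 1 for small $\varepsilon'$ and $\eta$.

The map $E$ has a Lipschitz inverse. Indeed, let $e=\|E(t,z)-E(t',z')\|$. The time coordinate and the first auxiliary coordinate give $|t-t'|+|s-s'|=O(e)$. The other auxiliary coordinates then give $(t-s)\|a-a'\|=O(e)$. Since $v$ is bounded and Lipschitz in $z$,
$$\|a-a'\|\le e+O\big(|t-t'|+|s-s'|+(t-s)\|z-z'\|\big)=O(e).$$
So $E(t,z)\mapsto z$ extends to a bounded Lipschitz map $\ell=(\ell_0,\ell_1):\mathbb R^{2n+2}\to\mathbb R\times\mathbb R^n$. Put
$$g(t,y)=\big(v(t,\ell(t,y)),\ \eta\,(1,\ell_1(t,y))\big).$$
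Property 2 holds by construction. By (3.3) and compactness, at points $(t,x,w)$ near $\Sigma$ the weights $\lambda_i(\ell)$ have sum $1$, and $\|x-u_i(t)\|<9\varepsilon'$ for each nonzero weight. This gives property 3 and proves the claim.

We now use these fields in disjoint shells around $K\times\{0\}$. Let $\varrho(t,y)$ be the distance from $(t,y)$ to $K\times\{0\}$. For large integers $j$, apply the claim successively to $K\cap\{\|x\|\le j\}$, with accuracies $\varepsilon_j\le1/j$, to get $\Sigma_j,g_j$. Then make the following choices.

- Take $r_j<\varepsilon_j$ so that property 3 holds within $2r_j$ of $\Sigma_j$.
- By Gronwall's lemma, take $\delta_j<r_j$ so that a trajectory of $g_j$ starting within $\delta_j$ of $\Sigma_j$ stays afterwards at distance less than $r_j$ from $\Sigma_j$.
- Take $\varepsilon_{j+1}\le\delta_j/6$.

Let $\vartheta_j$ be a continuous function with values in $[0,1]$. Take it equal to $1$ on $\{\varrho\ge\delta_j,\ d(\cdot,\Sigma_j)\le r_j\}$ and to $0$ outside $\{\varrho>\delta_j/2,\ d(\cdot,\Sigma_j)<2r_j\}$. Where $\vartheta_j>0$ we have $\delta_j/2<\varrho<3\varepsilon_j$, so at most one $\vartheta_j$ is nonzero at any point. Define
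$$G=\Big(1-\sum_j\vartheta_j\Big)\big(\Gamma\times\{0\}\big)+\sum_j\vartheta_jg_j.$$
This multimapping is bounded, convex compact valued and measurable in $t$. It equals $\Gamma\times\{0\}$ on $K\times\{0\}$. Off that set the sums are locally finite, so $G(t,\cdot)$ is u.s.c. there. Near a point of that set only large indices occur. Upper semicontinuity at such a point follows from property 3 and the convexity of $\Gamma(t,x)$. Thus $G$ is admissible.

Let $y$ solve (3.1), and suppose that $\varrho(t_1,y(t_1))>0$. Choose $j>\|y\|_\infty+1$ with $2\varepsilon_j<\varrho(t_1,y(t_1))$. Let $t_2$ be the last time before $t_1$ at which $\varrho=\delta_j$. Then $(t_2,y(t_2))$ is within $\delta_j$ of $\Sigma_j$.

On $[t_2,t_1]$ we have $\dot y=g_j(t,y)$ as long as the distance to $\Sigma_j$ is at most $r_j$. By the choice of $\delta_j$, that distance never reaches $r_j$. So $\varrho(t_1,y(t_1))<r_j+\varepsilon_j<2\varepsilon_j$, a contradiction. Every solution of (3.1) therefore stays in $K\times\{0\}$, which proves (b).

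**Step 4: (a)$\Rightarrow$(e).** Let $\varphi$ be $C^1$ and increasing at $z_0=(t_0,x_0)\in K$, with $t_0<T$ and $\varphi(z_0)=0$. Put $O=K\cap\{\varphi>0\}$, and let $f:O\cap U\to P$ be as in Definition 1. We may take $U$ open and so small that $\langle\nabla\varphi(z),(1,v)\rangle\ge c>0$ for $z\in K\cap U$ and $v\in\Gamma(z)$. Since $O\cap U$ is locally closed, $f$ extends to a map from an open set $O'\supset O\cap U$ into $P$.

Choose a compact neighborhood $V$ of $z_0$ and $h>0$ such that, for $(s,a)\in K\cap V$, we have $s+h\le T$ and the graphs of solutions from $(s,a)$ stay in $U$ during $[s,s+h]$. Along them $\varphi$ grows at rate at least $c$. Solutions exist by (3.2), so $z_0\in\overline O$. Shrinking $V$, we may assume that all their end points at time $s+h$ lie in $O\cap U$.

Put $e(\lambda,r,z)=(s+r,\sigma_\lambda(z)(s+r))$. By (3.2), there is $\lambda_0$ with $e(\lambda,h,z)\in O'$ for all $\lambda\le\lambda_0$ and $z\in K\cap V$. Again by (3.2), for $z\in O\cap V$ the whole arc $e(\lambda,[0,h],z)$ lies in $O'$ for all $\lambda$ below a threshold, which can be taken locally uniform in $z$. A partition of unity gives a continuous function $\lambda:O\cap V\to\,]0,\lambda_0]$ for which these arcs lie in $O'$. Hence, on $O\cap V$,
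$$f\simeq f\big(e(\lambda(\cdot),h,\cdot)\big)\simeq f\big(e(\lambda_0,h,\cdot)\big).$$
The last map is continuous on $K\cap V$. It sends the points near $z_0$ into a ball of $P$, so $O$ is trivial at $z_0$.

**Step 5: (e)$\Rightarrow$(d).** We prove the local statement that *under the assumptions of Lemma 4, the pair $(K\cap D,\Gamma)$ is approximable*. This suffices, since every compact set lies in some cone $D$.

Apply Lemmas 4 and 5 to $K\cap D$, with a uniform partition of mesh $h$ and with $\varepsilon=h^2$. Let $\sigma^h(z)$ be the polygon with nodes $(t_k,x_k(z))$. These polygons depend continuously on $z$ and are uniformly Lipschitz. On each full interval after the initial time, their slope is within $h$ of the closed convex hull of the values of $\Gamma$ at distance $O(h)$ from their graph. By (S1), if $h\to0$ and $z_h\to z$, a subsequence of $\sigma^h(z_h)$ converges to a solution from $z$ that stays in $K\cap D$. $\square$

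To treat constraints that do not move, we need a product rule.

**Lemma 6.** *Let $S\subset\mathbb R^n$ and $Y\subset\mathbb R^k$ be closed. If $(\xi,\omega)\in N^{\rm top}(S\times Y,(x,y))$ and $\xi\ne0$, then $(x,\xi)$ is in the closure of the graph of $N^{\rm top}(S,\cdot)$.*

**Proof.** Suppose not. We may assume that $\xi=(1,0)\in\mathbb R\times\mathbb R^{n-1}$, and we regard the first coordinate as time. There is $M$ such that $\tau\le M\|\xi'\|$ for all topological normals $(\tau,\xi')$ to $S$ near $x$.

Translate so that $x=(T/2,0)$, with $T$ small. Let $K=S\cap(I\times\mathbb R^{n-1})$, and let $D$ be the cone of Lemma 4 with vertex $(T/4,0)$. By Step 5, $(K\cap D,M\mathbb B)$ is approximable. So is $((K\cap D)\times Y,\ M\mathbb B\times\{0\})$, which therefore satisfies (N). Its constraint coincides with $S\times Y$ near $(x,y)$. For the normal $(1,0,\omega)$, inequality (N) reads $1\le0$, a contradiction. $\square$

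**Corollary 1.** *Let $S\subset\mathbb R^n$ be nonempty and closed, $K=I\times S$, and $\Gamma$ admissible, bounded and jointly u.s.c. The properties of Theorem 1 hold if and only if*
$$\min_{v\in\Gamma(t,x)}\langle\xi,v\rangle\le0\quad\text{for all }t<T,\ x\in S,\ \xi\in N^{\rm top}(S,x).$$

**Proof.** If $I\times O$ is trivial at $(t,x)$, restriction to a slice shows that $O$ is trivial at $x$. Thus $\{0\}\times N^{\rm top}(S,x)\subset N^{\rm top}(K,(t,x))$, and the condition is necessary.

Conversely, let $(\tau,\xi)\in N^{\rm top}(K,(t,x))$ with $t<T$. Theorem 1 for the right-hand side $\{0\}$ gives $\tau\le0$. Lemma 6 and upper semicontinuity give $\min_{v\in\Gamma(t,x)}\langle\xi,v\rangle\le0$. So (N) holds. $\square$

By Proposition 1, the condition holds on every $L$-retract whenever $\Gamma(t,x)$ meets the Clarke tangent cone at each $x\in S$.

## 4 Reduction of the sweeping process

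Let $C:I\rightrightarrows\mathbb R^n$ have nonempty values and closed graph $K$. We denote by $(P_{m,F})$ the inclusion (1.2) under the constraint $u(t)\in C(t)$. The function $d^0_{C(t)}(x;h)$ is Borel in $(t,x,h)$. Hence the right-hand side is admissible when $F$ is admissible and $m\ge0$ is integrable.

For a fixed set $S$ and a constant $m>0$, Corollary 1 already gives the exact threshold:

*The problem $\dot u\in v-m\,\partial d(u,S)$, $u\in S$, is reducible for every unit vector $v$ if and only if $S$ is topologically $1/m$-far.*

In Example 2, take $v=e_1$. Velocities are tangent to $S$ almost everywhere, so the problem with $m=1$ is the whole sweeping process. It admits no reduction at all. In particular, Fréchet regularity cannot replace the $\alpha$-far assumption left implicit in [12, Corollary 3].

For moving sets we use two conditions, with constants $\alpha,\nu>0$.

$(\mathbf T_1)$: $C(t)$ is topologically $\alpha$-far for almost every $t$.

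$(\mathbf T_2)$: $\tau\le\nu\|\xi\|$ for all $(t,x)\in K$ with $t<T$ and all $(\tau,\xi)\in N^{\rm top}(K,(t,x))$.

The second is a speed limit. An absolutely continuous motion should first be made Lipschitz by a change of time, which preserves the form of (1.1) and (1.2).

**Theorem 2.** *For $C$ with nonempty values and closed graph, the following are equivalent.*

*(a) There is $\kappa>0$ such that, for every $f\in L^1(I,\mathbb R^n)$, the problem $(P_{m,F})$ with $F=\{f(t)\}$ and $m=\kappa(1+\|f(t)\|)$ is reducible.*

*(b) $(T_1)$ and $(T_2)$ hold for some $\alpha,\nu>0$.*

*Under (b), let $F$ be admissible with $F(t,x)\subset\beta(t)\mathbb B$, and let $m\ge(\nu+\beta)/\alpha$ be integrable. Then $(P_{m,F})$ is exactly reducible and all its solution sets are $R_\delta$.*

The proof uses a continuous substitute for the metric projection.

**Lemma 7.** *Let $S$ be topologically $\alpha$-far, $S_*\subset S$ compact, and $a,\delta>0$. There is a continuous map $\Pi:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ such that, for $y\in S_*$ and $\|v\|\le a$, we have $\Pi(y,0)=y$, $d(\Pi(y,v),S)\le\delta$ and*
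$$\Pi(y,v)\in y+v-\frac a\alpha\,\overline{\operatorname{co}}\,\partial d\big(B(y,(2+1/\alpha)a),S\big)+\delta\mathbb B.$$

**Proof.** Consider on $[0,1]$ the problem
$$\dot x\in v-\alpha^{-1}\|v\|\,\partial d(x,S),\qquad\dot v=0,\qquad(x,v)\in S\times a\mathbb B,$$
with $v$ truncated outside $a\mathbb B$. By Lemma 6 and the upper semicontinuity of $d_S^0$, each topological normal $(\xi,\omega)$ to $S\times a\mathbb B$ satisfies $d_S^0(x;\xi)\ge\alpha\|\xi\|$. So the problem is approximable by Corollary 1.

Let $p(y,v)$ be the $x$-component at time $1$ of a fine continuous approximation with initial data $(0,y,v)$. The end points of true solutions satisfy the two estimates with no error, and true solutions with $v=0$ are constant. Put $\Pi(y,v)=y+p(y,v)-p(y,0)$, and extend it continuously. $\square$

**Proof of Theorem 2.** **Step 1: dependence on time.** Let $\Theta(t)\subset\mathbb R^{2n}$ be the graph of $\partial d(\cdot,C(t))$. This closed valued multimapping has a Borel graph, so it is Lebesgue measurable [6]. With $(q_i)$ dense in $\mathbb R^{2n}$, put
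$$\gamma(t)=\big(2^{-i}\min\{1,d(q_i,\Theta(t))\}\big)_i\in\ell^1,$$
and $\gamma(t)=\gamma(T)$ for $t>T$. The map $\gamma$ is bounded and measurable. If $\gamma(t_j)\to\gamma(t)$ and $x_j\to x$, then for each $\varepsilon>0$,
$$\partial d(x_j,C(t_j))\subset\partial d(x,C(t))+\varepsilon\mathbb B\quad\text{for large }j.\tag{4.1}$$

**Step 2: (a)$\Rightarrow$(b).** A reduction for $f=0$ is also a reduction of $(K,\kappa\mathbb B)$. Theorem 1 gives $(T_2)$ with $\nu=\kappa$.

Let $t_0<T$ be a Lebesgue point of $\gamma$, $S=C(t_0)$, $S_*\subset S$ compact, and $\|v\|=1$. Take $f=-jv$ on $[t_0,t_0+1/j]$ and $f=0$ elsewhere. By (3.2), there is a continuous map on $S_*$ whose value at $x$ is within $1/j$ of a solution $u$ starting at time $t_0$ within $1/j$ of $x$. The rescaled solution $\tilde u(r)=u(t_0+r/j)$, $r\in[0,1]$, satisfies
$$\tilde u'(r)\in v-\kappa(1+1/j)\,\partial d\big(\tilde u(r),C(t_0+r/j)\big).$$
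Along a subsequence, $\gamma(t_0+r/j)\to\gamma(t_0)$ for a.e. $r$. By (4.1), (S1) and the closedness of $K$, the cluster points of these rescaled solutions solve
$$\dot u\in v-\kappa\,\partial d(u,S),\qquad u\in S.$$
This problem is thus approximable at initial time $0$. Being autonomous, it is approximable at all initial times by a shift. Corollary 1 gives $\langle\xi,v\rangle\le\kappa\,d_S^0(x;\xi)$ for $\xi\in N^{\rm top}(S,x)$. As $v$ is arbitrary, $(T_1)$ holds with $\alpha=1/\kappa$.

**Step 3: partitions.** Assume (b), and let $F,\beta,m$ be as stated. By Theorem 1 it remains to prove approximability. This also gives (a), with $\kappa=\max(1,\nu)/\alpha$.

Let $\pi(t)$ be the first point after $t$ of the grid $c+h\mathbb Z$. The mean of $\int_I\|\gamma(\pi(t))-\gamma(t)\|\,dt$ over $c\in[0,h]$ equals
$$\frac1h\int_0^h\int_I\|\gamma(t+r)-\gamma(t)\|\,dt\,dr,$$
which tends to $0$ with $h$. We can therefore choose partitions of $I$, indexed by $j$ and with mesh tending to $0$, such that:

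- $C(t_k)$ is topologically $\alpha$-far at every interior node;
- $\gamma(\pi_j(t))\to\gamma(t)$ a.e., where $\pi_j(t)$ is the first node after $t$.

**Step 4: one step of the scheme.** Fix $j$, and let $f_j$ be the approximate selection of $F$ from (S2). Put
$$a_k=\int_{t_{k-1}}^{t_k}(\nu+\beta+1/j)\,dt,\qquad W_k(x)=\overline{\operatorname{co}}\,\partial d\big(B(x,(4+1/\alpha)a_k),C(t_k)\big).$$
By $(T_2)$, Lemma 4 applies with $\Gamma=\nu\mathbb B$. On any compact part of the $k$th slab, and for arbitrarily small $\delta'$, it gives a continuous map $\theta$ with
$$\theta(t_k,x)=x,\qquad d(\theta(t,x),C(t_k))\le\delta',\qquad\|\theta(t,x)-x\|\le\nu(t_k-t)+3\delta'.$$
For $k<N$, first take $\Pi$ from Lemma 7, with $S=C(t_k)$, $a=a_k$, accuracy $\delta/2$ and a large compact set $S_*$. Then take $\delta'$ small and put
$$\Phi(t,x)=\Pi\Big(\theta(t,x),\ x-\theta(t,x)-\int_t^{t_k}f_j(r,x)\,dr\Big).$$
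The second argument has norm at most $a_k$. By the uniform continuity of $\Pi$ on bounded sets, $\Phi$ satisfies the hypothesis of Lemma 5 with
$$\Delta_k(t,x)=-\int_t^{t_k}f_j(r,x)\,dr-\frac{a_k}\alpha W_k(x).$$
For $k=N$ take $\Phi=\theta$ and $\Delta_N=a_N\mathbb B$. Apply Lemma 5 on a compact set $K_*$ with $\varepsilon=1/(jN)$. Let $\sigma_j(z)$ be the polygon through the resulting nodes.

**Step 5: the limit.** Let $z_j\to z=(s,a)$ in $K_*$. On each full interval $[t_{k-1},t_k]$ after the initial time of $z_j$, with $k<N$, put
$$\omega_j(t)=-f_j(t,\bar x_k)-\alpha^{-1}(\nu+\beta(t)+1/j)\,p_k,$$
where $p_k\in W_k(\bar x_k)$ is given by Lemma 5. Put $\omega_j=0$ elsewhere. Since $N\varepsilon\to0$ and $\max_ka_k\to0$, the polygon $\sigma_j(z_j)$ differs from $a+\int_0^t\omega_j$ by a term tending uniformly to $0$.

The $\omega_j$ are dominated by an integrable function. So a subsequence of the polygons converges to a map $u$, equal to $a$ on $[0,s]$, with $u(t)\in C(t)$ for $t\ge s$. By (4.1) and (S1), for a.e. $t\ge s$,
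$$-\dot u(t)\in\alpha^{-1}(\nu+\beta(t))\,\partial d(u(t),C(t))+F(t,u(t)).$$
The subdifferential is convex and contains $0$. Hence $u$ solves $(P_{m,F})$. $\square$

**Corollary 2.** *Let $C$ be $1$-Lipschitz for the Hausdorff distance, and let all $C(t)$ be closed $L$-retracts with the same $L$ and radius $\rho$. Then $(T_1)$ and $(T_2)$ hold with $\alpha=1/L$ and $\nu=L$.*

**Proof.** Proposition 1 gives $(T_1)$. Let $r_t$ be the retractions. For partitions of mesh less than $\rho$, Lemma 5 applies with $\Phi(t,x)=r_{t_k}(x)$ and $\Delta_k=L(t_k-t)\mathbb B$. As in Step 5 of Theorem 1, $(K,L\mathbb B)$ is approximable. Theorem 1 gives $(T_2)$. $\square$

For uniformly $\alpha$-far sets, letting $L\downarrow1/\alpha$ gives the coefficient $m\ge1/\alpha^2+\beta/\alpha$.

**Example 3.** *Auxiliary variables are needed in general, even for an unperturbed sweeping process in $\mathbb R^3$.*

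Let $A\subset\mathbb B$ be a Fox–Artin arc whose complement is not simply connected [10]. We may take it smooth off its end points, and containing segments parallel to the three axes in every neighborhood of each end point. It is topologically $1/\sqrt3$-far, by the argument of Example 1 at the end points and by Proposition 1(a) elsewhere.

Let $C(t)=tA$ on $[0,1]$. Choose a continuous family of maps $H_s:A\to A$, with $H_s$ one fixed constant map for $s\le\varepsilon/2$ and the identity for $s\ge\varepsilon$. The maps $\sigma(s,sa)(t)=\max(t,s)H_s(a)$ show that $(K,\mathbb B)$ is approximable. So $(T_2)$ holds with $\nu=1$, and $(P_{m,0})$ is reducible for constants $m\ge\sqrt3$.

Suppose it were reducible with $k=0$, and let $U\supset A$ be open. Let $\Psi_s$ be the flow of $g^\lambda$ from time $s$ to time $1$. By (3.2), for small $\lambda$ we have $\Psi_s(sA)\subset U$ for all $s\in[0,1]$. Choose a closed ball $B$ centered at $0$ and $s_0>0$ with $s_0A\subset B$ and $\Psi_{s_0}(B)\subset U$.

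The diffeomorphisms $h_s(x)=\Psi_s(sx)$, $s_0\le s\le1$, end at the identity and keep $A$ in $U$. Their generating field is integrable in $s$ and locally Lipschitz in space. Multiply it by a cutoff supported in $U$ and equal to $1$ near $\bigcup_sh_s(A)$. The new flow preserves $U$ and carries $h_{s_0}(A)$ to $A$.

Hence a homeomorphism of $\mathbb R^3$ maps $B$ onto a subset of $U$ containing $A$. Given a loop outside $A$, choose $U$ disjoint from it. The loop then contracts outside the image of $B$, hence outside $A$. This contradicts the choice of $A$. $\square$

## 5 An existence result

The reduction supplies continuous approximations of the Poincaré map, even though the solutions need not be unique.

**Theorem 3.** *Let $C$ have nonempty values and closed graph, and satisfy $(T_1)$ and $(T_2)$. Let $F$ be admissible and $C(0)=C(T)=S$ compact. Assume that either $S$ is a retract of $\mathbb R^n$, or $C$ is constant and $S$ is a neighborhood retract with nonzero Euler characteristic. Then (1.1) has a solution with $u(0)=u(T)$.*

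**Proof.** Choose $m$ as in Theorem 2, and let $\sigma_\lambda$ be the family in (3.2) for $(P_{m,F})$. Let $r$ be the retraction onto $S$. For small $\lambda$, the map $x\mapsto r(\sigma_\lambda(0,x)(T))$ sends $S$ continuously into itself.

In the first case it has a fixed point by Brouwer's theorem. In the second case it is homotopic to the identity through $x\mapsto r(\sigma_\lambda(0,x)(t))$, so it has a fixed point by Lefschetz's theorem. Letting $\lambda\to0$ in (3.2) gives a solution of $(P_{m,F})$ with $u(0)=r(u(T))=u(T)$. It solves (1.1). $\square$

Condition $(T_1)$ cannot be omitted. The set of Example 2 has Euler characteristic $-1$ and carries a continuous unit tangent field. With a bounded continuous extension of this field as perturbation, every solution moves at unit speed along the oriented circles. None is periodic if $T<2\pi$.
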